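\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\title{Two-sided restricted invertibility and a quantitative matroid intersection theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how large a principal submatrix of a zero diagonal contraction can be taken while keeping its norm bounded away from $1$. The critical proportion is $\frac12$ for hermitian matrices and $\frac13$ in general. In the hermitian case, there is always a principal submatrix of size at least $(1-\epsilon)n/2$ and norm at most $1-e^{-5/\epsilon}$, and we show that the exponential dependence on $1/\epsilon$ is necessary. Thus the estimate $2\sqrt{c-c^2}$, valid at size $cn$ for either end of the spectrum separately, is false for the norm. The upper bound comes from a restricted invertibility theorem for two operators at once, valid up to the stable rank. We also prove a dimension free version of Edmonds' matroid intersection theorem for well conditioned sets of columns.
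\end{abstract}

\section{Introduction}

Given $T\in M_n(\mathbb C)$ and $S\subset[n]$, we write $T_S$ for the principal submatrix formed by \emph{keeping} the rows and columns in $S$. We use $\|T\|$ for the operator norm, $\Tr$ for the trace and $\tr=\frac1n\Tr$ for the normalized trace. The stable rank of $T$ is $\Tr(T^*T)/\|T\|^2$. Alongside their restricted invertibility principle, Bourgain and Tzafriri \cite{BT87,BT91} proved the following.

\begin{theorem}[Bourgain--Tzafriri]\label{BT}
There exist $c>0$ and $r<1$ such that every contraction $T\in M_n(\mathbb C)$ with zero diagonal has a principal submatrix with $|S|\geq cn$ and $\|T_S\|\leq r$.
\end{theorem}

How large can $c$ be, and how does $r$ behave as $c$ approaches its limit? For restricted invertibility itself, Spielman and Srivastava \cite{SS} showed that one can select a $1-\epsilon$ fraction of the stable rank, with a lower bound of order $\epsilon^2$ on the Gram matrix; see also \cite{MSS3}. Ravichandran \cite{Rav} compared principal submatrices with derivatives of the characteristic polynomial and obtained the following counterpart.

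\begin{theorem}[Ravichandran]\label{one}
Let $A\in M_n(\mathbb C)$ be a hermitian contraction of trace zero, and let $c\leq\frac12$ with $cn$ a positive integer. Then some $S$ of size $cn$ satisfies $\lambda_{\max}(A_S)\leq2\sqrt{c-c^2}$.
\end{theorem}

Direct sums of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ show that one cannot pass $c=\frac12$. At $c=(1-\epsilon)/2$ the bound is $\sqrt{1-\epsilon^2}$, so the gap is again of order $\epsilon^2$.

Much less is known when both ends of the spectrum must be controlled. For hermitian matrices, Youssef \cite{You} proved Theorem \ref{BT} with $c\approx0.015\,r^2$. Applying Theorem \ref{one} twice, as in \cite{Rav}, bounds the norm on a set of size $c^2n$, and so reaches every proportion below $\frac14$. Ravichandran and Srivastava \cite{RS} removed the square and obtained the bound $c+2\sqrt{2c(1-c)}$ at size $cn$. This has the right order for small $c$, but is below $1$ only for $c<\frac19$. The paving theorem of Leake and Ravichandran \cite{LR}, which refines that of Marcus, Spielman and Srivastava \cite{MSS2}, gives $c=\frac1{16}$. As far as we know, $\frac14$ has remained the best range. Our first theorem reaches the full range.

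\begin{theorem}\label{upper}
Let $A\in M_n(\mathbb C)$ be a hermitian contraction with zero diagonal and let $0<\epsilon<1$. There is a set $S\subset[n]$ such that
\[|S|\geq\frac{(1-\epsilon)n}{1+\tr(A^2)}\geq(1-\epsilon)\frac n2\qquad\text{and}\qquad\|A_S\|\leq1-e^{-5/\epsilon}.\]
\end{theorem}

It is natural to suspect that the exponential is an artifact, and that Theorem \ref{one} holds for the norm when the diagonal is zero. Indeed, $2\sqrt{c-c^2}$ is the norm of the compression of a trace zero symmetry by a free projection of trace $c$, and Popa and Vaes \cite{PV} have proposed it as the optimal bound for paving with $1/c$ blocks. Our second theorem shows that near $c=\frac12$ the truth is very different.

\begin{theorem}\label{lower}
For every integer $L\geq1$ there is a real symmetric orthogonal matrix $A$ with zero diagonal, of size $n=858L+236$, such that
\[\|A_S\|\geq1-78\,(1.001)^{-2L}\qquad\text{whenever }|S|\geq n/2.\]
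\end{theorem}

Casazza, Edidin, Kalra and Paulsen \cite{CEKP} showed that there is no uniform gap at size exactly $n/2$, and Casazza, Fickus, Mixon and Tremain \cite{CFMT} gave explicit examples with gap $O(1/n)$. A gap of that size is consistent with the $\epsilon^2$ law. An exponentially small one is not.

Let $\gamma(\epsilon)$ be the largest number such that every zero diagonal hermitian contraction, of any size $n$, has a principal submatrix of size at least $(1-\epsilon)n/2$ and norm at most $1-\gamma(\epsilon)$. Together, the two theorems give our main result.

\begin{corollary}\label{main}
There are universal constants $C,c_0>0$ such that
\[e^{-5/\epsilon}\leq\gamma(\epsilon)\leq Ce^{-c_0/\epsilon},\qquad0<\epsilon<1.\]
The upper bound is witnessed by matrices of arbitrarily large size.
\end{corollary}

Bounding $\|A_S\|$ away from $1$ means making $I+A$ and $I-A$ well invertible on the same set. It turns out that the two matrices need not be related at all.

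\begin{theorem}\label{two}
Let $P,Q\in M_n(\mathbb C)$ be positive semidefinite with unit diagonal, and put
\[\kappa=\sum_{i=1}^n\frac1{\max\{(P^2)_{ii},(Q^2)_{ii}\}}.\]
For every $0<\epsilon<1$ there is a set $S$ with $|S|\geq(1-\epsilon)\kappa$ such that
\[\lambda_{\min}(P_S)\geq e^{-5/\epsilon}\qquad\text{and}\qquad\lambda_{\min}(Q_S)\geq e^{-5/\epsilon}.\]
\end{theorem}

Note that $\kappa\geq n/\max\{\|P\|,\|Q\|\}$. So any two matrices with $n$ unit columns are well invertible on a common set of columns, of size almost the smaller of their stable ranks. When $P=Q$, the number $\kappa$ is at least the modified stable rank $\Tr(P)^2/\Tr(P^2)$ of \cite{Rav}. By Theorem \ref{lower}, the dependence on $\epsilon$ is optimal up to the constant in the exponent.

The algebraic fact underlying Theorem \ref{two} is Edmonds' matroid intersection theorem \cite{Ed}. It says that the largest size of a set on which $P$ and $Q$ are both invertible is
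\[\min_{X\subset[n]}\big(\operatorname{rank}P_X+\operatorname{rank}Q_{X^c}\big).\]
This formula has a dimension free numerical version. Let $N_\lambda(M)$ be the number of eigenvalues of $M$ that are at least $\lambda$, and define
\begin{align*}
\iota_\lambda&=\max\{|S|:P_S\succeq\lambda I,\ Q_S\succeq\lambda I\},\\
\rho_\lambda&=\min_{X\subset[n]}\big(N_\lambda(P_X)+N_\lambda(Q_{X^c})\big).
\end{align*}

\begin{theorem}\label{minmax}
Let $P,Q\in M_n(\mathbb C)$ be positive semidefinite with diagonal entries at most $1$. For $0<\lambda\leq1$ and $0<\epsilon<1$,
\[\iota_\lambda\leq\rho_\lambda\leq\iota_{\lambda'}+\epsilon n,\qquad\text{where }\lambda'=(\lambda/4)^{3/\epsilon}.\]
\end{theorem}

Finally, we drop the hermitian assumption. If $T$ is a direct sum of cyclic permutation matrices of order $3$, every principal submatrix of size greater than $n/3$ has norm $1$. The next theorem shows that the supremum of the admissible $c$ in Theorem \ref{BT} is exactly $\frac13$.

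\begin{theorem}\label{third}
Let $T\in M_n(\mathbb C)$ be a contraction with zero diagonal and let $0<c<\frac13$. There is a set $S$ with $|S|\geq cn$ and
\[\|T_S\|\leq\sqrt{c(1-2c)}+\sqrt{2c(1-c)}<1.\]
\end{theorem}

\begin{remark}
The proofs of Theorems \ref{two} and \ref{minmax} use two known tools. The capacity inequality of Anari and Oveis Gharan \cite{AO} produces a set on which two determinants are large, and the barrier argument of \cite{Rav} removes the small eigenvalues. Theorem \ref{lower} rests on a new explicit tight frame. Restricted invertibility under partition constraints, which correspond to a $Q$ made of all-ones blocks, has been studied by interlacing methods, most recently by Chen and Liu \cite{CL}. They meet every group quota exactly, under the assumption that the quotas are well below the traces of the groups.
\end{remark}

\section{Maximal volumes and the barrier method}

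We begin with the barrier estimate of \cite[Section 3]{Rav}, which builds on the method of Batson, Spielman and Srivastava \cite{BSS}. We include a short proof.

\begin{lemma}[Ravichandran]\label{prune}
Let $G$ be positive definite of size $m$ and let $0\leq j<m$ be an integer. There is a set $U$ of size $m-j$ with
\[\lambda_{\min}(G_U)\geq\frac{j+1}{\Tr(G^{-1})}.\]
\end{lemma}

\begin{proof}
Put $\varphi=\Tr(G^{-1})$. Suppose $M$ is positive definite of size at least $2$, with $\Tr(M^{-1})\leq\varphi$. Then $N=M-\varphi^{-1}I$ is positive definite, and by Cauchy--Schwarz,
\[\Tr(N^{-1})^2\leq\Tr(M^{-1})\Tr(MN^{-2})\leq\varphi\Tr(N^{-1})+\Tr(N^{-2}).\]
Deleting row and column $i$ of $N$ lowers the trace of the inverse by $(N^{-2})_{ii}/(N^{-1})_{ii}$. For some $i$ this ratio is at least $\Tr(N^{-2})/\Tr(N^{-1})$, so after that deletion the trace of the inverse is again at most $\varphi$.

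Starting from $G$ and repeating this $j$ times, we reach a set $U$ for which $G_U-j\varphi^{-1}I$ is positive definite with inverse of trace at most $\varphi$. The eigenvalues of this matrix are therefore at least $\varphi^{-1}$.
\end{proof}

Given positive semidefinite $P,Q$ and $t>1$, we assign to each set the weight
\[w(S)=t^{|S|}\det P_S\,\det Q_S,\qquad w(\emptyset)=1.\]
Controlling an inverse through local maximality of a volume is a classical device; see for instance \cite{GE}. The factor $t^{|S|}$ lets us compare sets of different sizes.

\begin{proposition}\label{vol}
Let $P,Q$ be positive semidefinite with diagonal entries at most $1$, and let $0<\delta<\frac12$. If $w(S_0)\geq t^m$ for a real number $m>0$, there is a set $S\subset S_0$ with
\[|S|\geq(1-2\delta)m,\qquad P_S\succeq\frac\delta tI,\qquad Q_S\succeq\frac\delta tI.\]
\end{proposition}

\begin{proof}
Delete elements from $S_0$ one at a time, as long as this increases $w$, and call the result $R$. Since $w(R)\geq t^m$, both $P_R$ and $Q_R$ are invertible. Hadamard's inequality gives $w(R)\leq t^{|R|}$, so $|R|\geq m$. For $i\in R$, Cramer's rule gives
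\[(P_R^{-1})_{ii}\,(Q_R^{-1})_{ii}=t\,\frac{w(R\setminus\{i\})}{w(R)}\leq t.\]
Both factors are at least $1$, because the diagonal entries of $P$ and $Q$ are at most $1$. Hence each is at most $t$, and both inverses have trace at most $t|R|$. Apply Lemma \ref{prune} to $P_R$ and to $Q_R$ with $j=\lfloor\delta|R|\rfloor$, and let $S$ be the intersection of the two sets obtained.
\end{proof}

\section{Capacity estimates}

It remains to find a set of large weight. A real polynomial is \emph{real stable} if it does not vanish when all its variables lie in the open upper half plane. If $P$ is the Gram matrix of $v_1,\dots,v_n$ and $Y=\operatorname{diag}(y_1,\dots,y_n)$, then
\[\det(I+YP)=\det\Big(I+\sum_iy_iv_iv_i^*\Big)=\sum_Sy^S\det P_S\]
is real stable \cite[Proposition 2.4]{BB}. Here $y^S=\prod_{i\in S}y_i$. We also write $y^\alpha=\prod_iy_i^{\alpha_i}$, with $0^0=1$. The following is \cite[Theorem 1.1]{AO}; a related inequality was found independently by Straszak and Vishnoi \cite{SV}.

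\begin{theorem}[Anari--Oveis Gharan]\label{AO}
Let $p=\sum_Sp_Sy^S$ and $q=\sum_Sq_Sz^S$ be multiaffine real stable polynomials with nonnegative coefficients. For every $\alpha\in[0,1]^n$,
\[\sum_Sp_Sq_S\geq\alpha^\alpha(1-\alpha)^{1-\alpha}\,\inf_{y>0}\frac{p(y)}{y^\alpha}\,\inf_{z>0}\frac{q(z)}{z^\alpha}.\]
\end{theorem}

The next lemma bounds these infima using only the lengths of the rows of the matrix.

\begin{lemma}\label{cap}
Let $P$ be the Gram matrix of unit vectors $v_1,\dots,v_n$, and let $0<x_i\leq1/(P^2)_{ii}$. For all $y\in[0,\infty)^n$,
\[\det\Big(I+\sum_ix_iy_iv_iv_i^*\Big)\geq\prod_i(1+y_i)^{x_i}.\]
\end{lemma}

\begin{proof}
Put $M=\sum x_iy_iv_iv_i^*$, $R=(I+M)^{-1}$, $G=I-R$ and $\theta_i=v_i^*Gv_i\in[0,1]$. The matrix $K=\sum x_i\theta_iv_iv_i^*$ satisfies
\[\Tr(K^2)=\sum_{i,j}x_i\theta_i\,x_j\theta_j\,|P_{ij}|^2\leq\sum_ix_i^2\theta_i^2(P^2)_{ii}\leq\sum_ix_i\theta_i^2=\Tr(GK).\]
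It follows that $\Tr(G^2)\geq2\Tr(GK)-\Tr(K^2)\geq\sum x_i\theta_i^2$. We also have $G=G^2+RMR$ and $\|Rv_i\|\geq v_i^*Rv_i=1-\theta_i$. Therefore
\[\Tr\big(M(I+M)^{-1}\big)=\Tr G\geq\sum_ix_i\big[\theta_i^2+y_i(1-\theta_i)^2\big]\geq\sum_i\frac{x_iy_i}{1+y_i},\]
where the last step minimizes over each $\theta_i$. Replacing $y$ by $sy$ and dividing by $s$, we get
\[\frac d{ds}\log\det(I+sM)\geq\frac d{ds}\sum_ix_i\log(1+sy_i).\]
Integrating over $s\in(0,1)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Let $x_i=1/\max\{(P^2)_{ii},(Q^2)_{ii}\}\in(0,1]$, so that $\sum x_i=\kappa$, and let $t=e^{3/\epsilon}$. By Lemma \ref{cap},
\[p(y):=\sum_St^{|S|}x^Sy^S\det P_S\geq t^\kappa y^x,\qquad q(z):=\sum_Sz^S\det Q_S\geq\frac{z^x}{x^x}.\]
Apply Theorem \ref{AO} with $\alpha=x$. Since $(1-x_i)^{1-x_i}\geq e^{-x_i}$, we obtain
\[\sum_Sx^Sw(S)\geq(1-x)^{1-x}\,t^\kappa\geq(t/e)^\kappa.\]
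On the other hand, $\sum_Sx^S=\prod(1+x_i)\leq e^\kappa$. So some $S_0$ satisfies
\begin{equation}\label{heavy}
w(S_0)\geq(t/e^2)^\kappa=t^{(1-2\epsilon/3)\kappa}.
\end{equation}
Proposition \ref{vol} with $\delta=\epsilon/6$ gives a set of size at least $(1-\epsilon/3)(1-2\epsilon/3)\kappa\geq(1-\epsilon)\kappa$. On this set both smallest eigenvalues are at least $\frac\epsilon6e^{-3/\epsilon}\geq e^{-5/\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Apply Theorem \ref{two} to $P=I+A$ and $Q=I-A$. We have $(P^2)_{ii}=(Q^2)_{ii}=1+(A^2)_{ii}$, so $\kappa\geq n/(1+\tr(A^2))$ by convexity.
\end{proof}

\begin{remark}
For real matrices, Theorem \ref{upper} has a randomized polynomial time version, with a larger constant in place of $5$. Only the choice of $S_0$ needs comment. We may assume that $Q$ is invertible, by replacing $A$ with $(1-\tau)A$ for $\tau$ equal to half the final gap. Jacobi's identity gives $\det Q_S=\det Q\cdot\det(Q^{-1})_{S^c}$. Thus $w(S)/\det Q$ is a principal minor of $tP\oplus Q^{-1}$ that uses one index from each of $n$ pairs. The algorithm of Ebrahimi, Straszak and Vishnoi \cite{ESV} (see \cite[Theorem 3.3]{BX}) finds such a minor within a factor $(8e^2)^n$ of the largest, with probability at least $\frac34$. As $n\leq2\kappa$, this only changes the constant $e^2$ in \eqref{heavy}.
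\end{remark}

As another application we obtain an approximate Rado--Horn theorem for Riesz sequences.

\begin{corollary}\label{RH}
Let $v_1,\dots,v_n$ be unit vectors with $\sum v_iv_i^*\preceq mI$, where $m$ is an integer, and let $0<\epsilon<1$. After discarding at most $\epsilon n$ of them, the rest can be split into $m$ sets whose Gram matrices are at least $e^{-5/\epsilon}I$.
\end{corollary}

\begin{proof}
Let $G$ be the Gram matrix and $J_m$ the all-ones matrix. Apply Theorem \ref{two} to $P=G\otimes I_m$ and $Q=I_n\otimes J_m$, for which $\kappa=n$. Since $Q_S$ is invertible, each $i\in[n]$ occurs in at most one pair $(i,l)\in S$. Group the vectors according to $l$.
\end{proof}

\section{A quantitative matroid intersection theorem}

\begin{proof}[Proof of Theorem \ref{minmax}]
If $P_S,Q_S\succeq\lambda I$, Cauchy interlacing gives $N_\lambda(P_X)\geq|S\cap X|$ and $N_\lambda(Q_{X^c})\geq|S\setminus X|$. Hence $\iota_\lambda\leq\rho_\lambda$.

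For the second inequality, write $\rho=\rho_\lambda$. We may assume that $\rho>\epsilon n$. Let $t=(2/\lambda)^{3/\epsilon}$, $p(y)=\det(I+tYP)$ and $q(z)=\det(I+ZQ)$. We claim that
\begin{equation}\label{split}
\sum_Sw(S)\geq2^{-n}\inf_{y>0}p(y)\,q(1/y).
\end{equation}
Suppose first that $P$ and $Q$ have positive diagonals. The infimum is then attained at some $y=e^{h^*}$. The gradient of $h\mapsto\log p(e^h)$ at $h^*$ equals the gradient of $h\mapsto\log q(e^h)$ at $-h^*$; call this vector $\alpha\in[0,1]^n$. Both functions are convex, so the two infima in Theorem \ref{AO} are attained at $e^{h^*}$ and $e^{-h^*}$. Since $\alpha^\alpha(1-\alpha)^{1-\alpha}\geq2^{-n}$, we get \eqref{split}. In general, add $\tau I$ to $P$ and $Q$, which can only increase $p$ and $q$, and let $\tau\to0$.

Now fix $y>0$, and for $u\in\mathbb R$ let $X_u=\{i:y_i\geq e^u\}$. By the Courant--Fischer theorem, $tY^{1/2}PY^{1/2}$ has at least $N_\lambda(P_{X_u})$ eigenvalues that are at least $t\lambda e^u$. Likewise $Y^{-1/2}QY^{-1/2}$ has at least $N_\lambda(Q_{X_u^c})$ eigenvalues that are at least $\lambda e^{-u}$. For any positive semidefinite $M$ we have $\log\det(I+M)\geq\int_0^\infty N_{e^s}(M)\,ds$. Hence
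\[\log p(y)+\log q(1/y)\geq\int_{-\log(t\lambda)}^\infty N_\lambda(P_{X_u})\,du+\int_{-\infty}^{\log\lambda}N_\lambda(Q_{X_u^c})\,du\geq\rho\log(t\lambda^2),\]
because the two ranges of integration overlap in an interval of length $\log(t\lambda^2)$.

By \eqref{split} and $\rho\leq n$, some $S_0$ satisfies
\[w(S_0)\geq4^{-n}(t\lambda^2)^\rho\geq t^\rho(\lambda/2)^{2n}=t^{\rho-2\epsilon n/3}.\]
Proposition \ref{vol} with $\delta=\epsilon/6$ gives a set of size at least $\rho-\epsilon n$ on which both matrices are bounded below by $\frac\epsilon6(\lambda/2)^{3/\epsilon}\geq(\lambda/4)^{3/\epsilon}$.
\end{proof}

\section{A tight frame with no good bisection}

We deduce Theorem \ref{lower} from the following statement about frames.

\begin{proposition}\label{frame}
Let $L\geq1$ and $d=429L+118$. There are $2d$ unit vectors in $\mathbb R^d$ with $\sum v_iv_i^*=2I$ and the following property. However they are colored red and blue, the Gram matrix of one color class has an eigenvalue that is at most $78\,(1.001)^{-2L}$.
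\end{proposition}

The frame consists of $39$ long triangular chains, tied together at both ends. Under any coloring, each chain yields a direction that one of the colors almost misses. A dimension count leaves room for only $38$ such directions.

We first describe one chain. Let $H$ be a real Hilbert space of dimension $11L+2$, with the \emph{ordered} orthonormal basis
\[o_{1,1},\dots,o_{1,10},\,e_1,\ \ \dots,\ \ o_{L,1},\dots,o_{L,10},\,e_L,\ \ o_{L+1,1},\,g_{L+1}.\]
We call the first $11L$ basis vectors \emph{sites}, and the span of the last two the \emph{terminal plane}. For $j=L,\dots,1$ define
\[g_j=\frac{e_j+\sqrt8\,g_{j+1}}3,\qquad\phi_j=\frac{\sqrt{32}\,e_j-g_{j+1}}{\sqrt{39}},\qquad\eta_j=\frac{\sqrt{50}\,e_j+2g_{j+1}}{\sqrt{351}}.\]
By induction, $g_j$ is a unit vector in the span of $e_j,\dots,e_L,g_{L+1}$, so $e_j$ and $g_{j+1}$ are orthonormal. Put $a=\sqrt{11/13}$ and $b=\sqrt{2/13}$. Then $\|\phi_j\|=a$ and $\|\eta_j\|=b$. Moreover,
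\begin{equation}\label{tele}
\tfrac13g_jg_j^*+\phi_j\phi_j^*+\eta_j\eta_j^*=e_je_j^*+\tfrac13g_{j+1}g_{j+1}^*.
\end{equation}
Indeed, after multiplying by $351$ and using the basis $e_j,g_{j+1}$, this reads
\[13\begin{pmatrix}1&\sqrt8\\\sqrt8&8\end{pmatrix}+9\begin{pmatrix}32&-2\sqrt8\\-2\sqrt8&1\end{pmatrix}+\begin{pmatrix}50&5\sqrt8\\5\sqrt8&4\end{pmatrix}=\begin{pmatrix}351&0\\0&117\end{pmatrix}.\]

The chain has one pair of unit vectors at each site:
\[\begin{array}{ll}
a\,o_{j,s}\pm b\,o_{j,s+1}&\text{at the site }o_{j,s},\quad1\leq s\leq9,\\[2pt]
a\,o_{j,10}\pm\eta_j&\text{at the site }o_{j,10},\\[2pt]
\phi_j\pm b\,o_{j+1,1}&\text{at the site }e_j.
\end{array}\]
This system is triangular: each vector has a nonzero coefficient at its own site and is orthogonal to all earlier sites. In the sum of outer products, the cross terms cancel within each pair and \eqref{tele} telescopes. We get
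\[\sum_{v\text{ in the chain}}vv^*=2(I-D_--D_+),\]
where
\[D_-=\tfrac2{13}o_{1,1}o_{1,1}^*+\tfrac13g_1g_1^*,\qquad D_+=\tfrac{11}{13}o_{L+1,1}o_{L+1,1}^*+\tfrac23g_{L+1}g_{L+1}^*.\]
Both operators have rank $2$, with $\Tr D_-=\frac{19}{39}$ and $\Tr D_+=\frac{59}{39}$. The coefficients were chosen so that $\Tr D_-<\frac12$ and so that the following lemma holds.

\begin{lemma}\label{growth}
Select one vector from each pair of the chain, in any way. There is a unit vector $f\in H$ that is orthogonal to all the selected vectors and whose projection on the terminal plane has length at most $(1.001)^{-L}$.
\end{lemma}

The proof is a short recursion, given in the appendix. We also need a standard consequence of Horn's theorem \cite{Horn}. If a real positive semidefinite operator $D$ has integer trace $m\geq\operatorname{rank}D$, then $D=\sum_{i=1}^mu_iu_i^*$ for unit vectors $u_i$ in its range. To see this, take a real symmetric $m\times m$ matrix with unit diagonal and the same nonzero eigenvalues as $D$, and factor it as $U^*U$ with $UU^*=D$.

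\begin{proof}[Proof of Proposition \ref{frame}]
We work in $H^{\oplus39}\oplus\mathbb R^{40}$, which has dimension $d$, and place a chain in each copy of $H$. The operator $2(D_+^{\oplus39}\oplus0)$ has trace $118$ and rank $78$. Write it as a sum of outer products of $118$ unit vectors, which we call the \emph{right cap}. They lie in the sum of the terminal planes. The operator $2(D_-^{\oplus39}\oplus I_{40})$ has trace $118$ and rank $118$, and in the same way gives $118$ unit vectors, the \emph{left cap}. In all we have $858L+236=2d$ unit vectors with $\sum v_iv_i^*=2I$.

Fix a coloring. Discard the left cap and the summand $\mathbb R^{40}$. In each chain we now choose a unit vector $f$ and give it a color.
\begin{enumerate}
\item Suppose that some pair of the chain is monochromatic, and fix such a pair. Discard all earlier sites of this chain, together with their pairs. Let $f$ be the site of the fixed pair, and give $f$ the color opposite to that of the pair.
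\item Otherwise every pair has exactly one red vector. Keep the whole chain, let $f$ be the vector that Lemma \ref{growth} provides for the red vectors, and color $f$ red.
\end{enumerate}
These $39$ vectors are orthonormal. Each $f$ is orthogonal to all retained chain vectors of its own color; in the first case this follows from triangularity. Only the right cap remains to be accounted for, and so
\begin{equation}\label{miss}
\sum_{\substack{v\text{ retained,}\\\text{of the color of }f}}\langle v,f\rangle^2\leq2\langle D_+f,f\rangle\leq2\,(1.001)^{-2L}.
\end{equation}

Let $E$ be the span of the retained sites and the terminal planes. By triangularity, all retained frame vectors lie in $E$. Their number is
\[2(\dim E-78)+118=2\dim E-38.\]
Together with the $39$ vectors $f$, this makes $2\dim E+1$ colored vectors, so more than $\dim E$ of them share a color. Let $F$ be the span of the vectors $f$ of that color, and let $(v_i)_{i\in J}$ be the retained frame vectors of that color. Then $|J|>\dim E-\dim F$. Hence there is a unit vector $\xi\in\mathbb R^J$ with $\sum\xi_iv_i\in F$. Summing over the vectors $f$ of that color and using \eqref{miss},
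\[\Big\|\sum_{i\in J}\xi_iv_i\Big\|^2=\sum_f\Big(\sum_{i\in J}\xi_i\langle v_i,f\rangle\Big)^2\leq\sum_f\sum_{i\in J}\langle v_i,f\rangle^2\leq78\,(1.001)^{-2L}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $V$ be the $d\times2d$ matrix whose columns are these vectors, and put $A=V^*V-I$. Then $A$ is real symmetric with zero diagonal, and $VV^*=2I$ gives $A^2=I$. It suffices to treat $|S|=d$. If $B$ is the square block of $A$ with rows in $S$ and columns in $S^c$, then
\[A_S^2=I-BB^*,\qquad A_{S^c}^2=I-B^*B.\]
Hence $\|A_S\|=\|A_{S^c}\|$. By Proposition \ref{frame}, one of $I+A_S$ and $I+A_{S^c}$ has an eigenvalue that is at most $78\,(1.001)^{-2L}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{main}]
The lower bound is Theorem \ref{upper}. For the upper bound we may assume that $\epsilon$ is small. Take the largest $L$ with $d=429L+118<1/\epsilon$, and form the direct sum of any number of copies of the matrix in Theorem \ref{lower}. A set containing at least a proportion $(1-\epsilon)/2$ of the indices meets some copy in at least $(1-\epsilon)d>d-1$ indices, hence in at least $d$. Therefore $\gamma(\epsilon)\leq78\,(1.001)^{-2L}$.
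\end{proof}

\section{Non-hermitian matrices}

Theorem \ref{third} is a special case of a statement about block matrices. We regard $B\in M_{nk}(\mathbb C)$ as an $n\times n$ array of $k\times k$ blocks, and all subscripts below refer to blocks.

\begin{theorem}\label{block}
Let $B$ be a hermitian contraction whose diagonal blocks vanish, and let $0<c<\frac1{k+1}$. There is a set $S\subset[n]$ with $|S|\geq cn$ and
\[\lambda_{\max}(B_S)<r:=\sqrt{c(1-kc)}+\sqrt{kc(1-c)}<1.\]
\end{theorem}

\begin{proof}
Choose acute angles with $\sin^2\alpha=c$ and $\sin^2\beta=kc$. Then $\alpha+\beta<\pi/2$ and $r=\sin(\alpha+\beta)<1$. Put
\[p=r\cos\alpha,\qquad q=\sqrt{1-r^2}\,\sin\alpha,\qquad u=p/q.\]
We have $p-q=\sin\beta=\sqrt{kc}$, so $u>1$. Among the sets $S$ for which $I-B_S/r$ is positive definite, including the empty set, choose one that maximizes
\[u^{|S|}\det(I-B_S/r).\]
Let $G=(I-B_S/r)^{-1}$.

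Removing $i\in S$ multiplies the determinant by $\det G_{ii}$, so $\det G_{ii}\leq u$. Also $G_{ii}\succeq I$, because $B_{ii}=0$. Together these give $\Tr G_{ii}\leq k-1+u$.

For $j\notin S$, let $\Sigma_j=r^{-2}B_{jS}GB_{Sj}\succeq0$. Adding $j$ produces the Schur complement $I-\Sigma_j$. Either this is not positive definite, or $1-\Tr\Sigma_j\leq\det(I-\Sigma_j)\leq1/u$. In both cases $\Tr\Sigma_j\geq1-1/u$.

Since $B$ is a contraction,
\[\sum_{j\notin S}B_{Sj}B_{jS}\preceq I-B_S^2=(1-r^2)I+r^2(I-B_S/r)(I+B_S/r).\]
Multiplying by $G$, taking traces and using $\Tr B_S=0$, we obtain
\[r^2\sum_{j\notin S}\Tr\Sigma_j\leq(1-r^2)\Tr G+r^2k|S|.\]
With $\sigma=|S|/n$, the two estimates above turn this into
\[(1-\sigma)\,r^2(1-1/u)\leq\sigma\big[k+(1-r^2)(u-1)\big].\]
At $\sigma=c$ the two sides are $p^2-pq$ and $kc+pq-q^2$, which are equal. The left side decreases in $\sigma$ and the right side increases, so $\sigma\geq c$.
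\end{proof}

\begin{proof}[Proof of Theorem \ref{third}]
Take $k=2$ and $B=\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$, grouping the indices $i$ and $n+i$ into one block. The diagonal blocks vanish and $\lambda_{\max}(B_S)=\|T_S\|$.
\end{proof}

\section{Conclusion}

\subsection{More than two matrices}

Let $A^{(1)},\dots,A^{(k)}$ be zero diagonal hermitian contractions. Applying Theorem \ref{block} to their direct sum gives, for $c<\frac1{k+1}$, a single set of size at least $cn$ with
\[\lambda_{\max}\big(A^{(l)}_S\big)<\sqrt{c(1-kc)}+\sqrt{kc(1-c)},\qquad l\in[k].\]
For $k=1$ this is the bound of Theorem \ref{one}. For $k\geq2$ it improves the bound $c(k-1)+2\sqrt{kc(1-c)}$ of \cite{RS}.

When $k$ is odd, the threshold $\frac1{k+1}$ is optimal. To see this, split the complete graph on $k+1$ vertices into $k$ perfect matchings and take direct sums of their adjacency matrices. For $k=3$, the matrices $I+A^{(l)}$ in this example are Gram matrices of three frames of stable rank $n/2$ that have no common independent set larger than $n/4$. So Theorem \ref{two} does not extend to three operators.

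\subsection{What remains open}

The thresholds $\frac12$ and $\frac13$ are exact, and so is the order $1/\epsilon$ of the exponent in Theorems \ref{upper} and \ref{two}. By Proposition \ref{frame}, the same is true in Corollary \ref{RH} for $m=2$. The constants in our upper and lower exponents are far apart, and we do not know whether $\epsilon\log\gamma(\epsilon)$ converges as $\epsilon\to0$.

Our examples violate the bound $2\sqrt{c-c^2}$ only for $c$ very close to $\frac12$. They do not decide whether it holds for small $c$, and they do not decide the paving question of \cite{PV}. For general contractions, Theorem \ref{third} gives a gap of order $(\frac13-c)^2$. We know of no example in which the gap tends to zero as $c$ increases to $\frac13$.

\section*{Appendix: Proof of Lemma \ref{growth}}

By triangularity, back substitution gives a unique $f\in H$ that is orthogonal to the selected vectors and satisfies $\langle f,g_{L+1}\rangle=1$ and $\langle f,o_{L+1,1}\rangle=0$. It suffices to show that $\|f\|\geq(1.001)^L$ and then normalize. Write
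\[x_j=\langle f,e_j\rangle,\qquad y_j=\langle f,g_j\rangle,\qquad z_j=\langle f,o_{j,1}\rangle.\]
Orthogonality at the site $e_j$ says that $\sqrt{32}\,x_j=y_{j+1}\pm\sqrt6\,z_{j+1}$, with a sign that depends on the selection. By the definition of $g_j$,
\[y_j=\frac{x_j+\sqrt8\,y_{j+1}}3=\frac{17\,y_{j+1}\pm\sqrt6\,z_{j+1}}{\sqrt{288}}.\]
Since $17^2>288$, this is an expansion as long as $z_{j+1}$ is small. Orthogonality at the sites $o_{j,1},\dots,o_{j,10}$ gives
\[|z_j|=\Big(\frac ba\Big)^9\,\frac{|\langle f,\eta_j\rangle|}a\leq\Big(\frac2{11}\Big)^5\big(x_j^2+y_{j+1}^2\big)^{1/2}.\]

We show by downward induction that $y_j>0$ and $|z_j|\leq10^{-3}y_j$. This holds for $j=L+1$. If it holds for $j+1$, then $|x_j|\leq y_{j+1}$ and
\[y_j\geq\frac{16.997}{16.971}\,y_{j+1}\geq1.001\,y_{j+1}.\]
As $(2/11)^5<2\cdot10^{-4}$, we also get $|z_j|\leq2\sqrt2\cdot10^{-4}\,y_{j+1}\leq10^{-3}y_j$. This completes the induction. Finally, $g_1$ is a unit vector, so $\|f\|\geq y_1\geq(1.001)^L$. \qed

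\end{document}
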